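# Windowed Causal Adjustment: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed adjustment computes sequential $\pi$-backdoor sets on a short proxy graph and reuses them over a long horizon. Theorem 1 of Tagor, Li and Bareinboim (2026) asserts that this is valid under $k$-bounded, time-homogeneous confounding. We show that **the theorem is false as stated, so it has no proof at full strength**. For every $k\ge1$, there is a model that meets its hypotheses but has no valid adjustment sets over the full horizon. The published argument assumes, without justification, that the proxy reward attaches to the window as the true future does. Taking a weakened form of this property as a hypothesis, we give a short, self-contained proof of the original conclusion for the unchanged algorithm. We also prove, from the original boundedness assumption alone, that whenever valid adjustment sets exist they can be chosen inside a window of width $k$.

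## 1 Introduction

An imitator that cannot see everything the expert saw must choose carefully what to condition on. The sequential $\pi$-backdoor criterion (Kumor et al., 2021) settles this choice graphically, but the resulting sets can grow with the horizon $H$. Tagor et al. (2026), hereafter TLB, propose to solve the problem at horizon $k+1$ and slide the answer forward in time.

The difficulty is that short edges can form long paths. A confounded action may affect the reward only after the proxy episode has ended, and then the proxy cannot detect the confounding. Section 2 turns this observation into counterexamples.

Section 3 states two results that do hold. Both rest on examining an open path at one place, where it last leaves the future of the current action. Related work is reviewed in Appendix A, and the proofs of the two theorems are in Appendix B.

**Notations.** As in TLB's proof, all diagrams are latent projections onto the observed variables and the reward. The diagram $\mathcal G_H$ has timesteps $0,\dots,H-1$, each with one action $X_t$, followed by $Y$ at timestep $H$. The proxy $\mathcal G_k$, with $k<H$, has timesteps $0,\dots,k$, followed by its reward $Y_k$. We write $\mathbf X$ for the actions and $\prec$ for the temporal topological order. The window $\mathrm{Win}_t$ consists of the nodes $V\preceq X_t$ whose timestep is at least $t-k$.

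The sets $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{An}$ include their arguments. The C-component $\mathbf C(V)$ is the connected component of $V$ under bidirected edges, with the reward counted as a node. The extended parents are $\mathrm{pa}^+(V)=\mathrm{Pa}(\mathbf C(V))\setminus\{V\}$, computed among the nodes $\preceq V$. A path is *open* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $\mathrm{An}(\mathbf Z)$.

## 2 The Challenge of Transferring Adjustment Sets

### 2.1 The Criterion and the Claim

**Definition 1 (Sequential $\pi$-Backdoor; Kumor et al., 2021).** Let each $\mathbf Z_t$ be a set of observed nodes preceding $X_t$. Form $\mathcal G'_t$ by deleting, for each $j>t$, all edges with an arrowhead at $X_j$ and making $\mathbf Z_j$ its parent set. The *cut graph* $\underline{\mathcal G}'_t$ also omits the directed edges out of $X_t$. The family $\{\mathbf Z_t\}$ is *admissible* if, for each $t$, either $\mathbf Z_t$ separates $X_t$ from $Y$ in $\underline{\mathcal G}'_t$, or $X_t\notin\mathrm{An}(Y)$ in $\mathcal G'_t$.

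**Assumption 1 (TLB).**

1. *Bounded influence.* If $V$ has timestep $t$, each node of $\mathrm{pa}^+(V)$ has timestep at least $t-k$.
2. *Time-homogeneity.* The mechanisms and the local causal structure do not vary with time. Graphically, as in Step 2 of TLB's proof, for $t\ge k$ the shift $V\mapsto\bar V$ by $k-t$ timesteps is an order-preserving isomorphism from $\mathrm{Win}_t$ in $\mathcal G_H$ to $\mathrm{Win}_k$ in $\mathcal G_k$.

**The algorithm.** TLB's Algorithm 1 works in the subgraph $\mathcal G_k^Y$ induced by $\mathrm{An}(Y_k)$. It first runs FindOX (Kumor et al., 2021), which grows a set $\mathbf O^X$ of observed nodes from the empty set until no more can be added. A node $V$ is a candidate if it is an action or if all its children are already in $\mathbf O^X$. A candidate is added if, in the subgraph on $\mathrm{Pa}(\mathbf C(V))$,

$$V\perp\!\!\!\perp \mathbf N\mid\{N\in\mathbf N:N\prec X_i\},\qquad \mathbf N=\mathbf C(V)\setminus(\mathbf O^X\cup\{V\}).\tag{1}$$

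Here $X_i$ is an action assigned to $V$, and its choice will not matter.

The algorithm returns sets only if $\mathbf O^X$ contains every action. It then computes

$$\mathrm{MB}=\mathrm{Pa}(\mathbf C(\mathrm{Ch}(\mathbf O^X)))\setminus\mathbf O^X,\qquad \mathrm{BA}=\{X_t:\ X_t\text{ has a child outside }\mathbf O^X\}.$$

For $X_t\in\mathrm{BA}$, the set $\mathbf Z_t^k$ consists of the nodes of $\mathrm{MB}\cup\mathrm{BA}$ preceding $X_t$. Otherwise it is empty. The transferred sets are $\mathbf Z_t^H=\mathbf Z_t^k$ for $t\le k$ and, as specified in TLB's proof, $\mathbf Z_t^H=\{V\in\mathrm{Win}_t:\bar V\in\mathbf Z_k^k\}$ for $t>k$.

**Claim (TLB, Theorem 1).** Under Assumption 1, if the algorithm's sets $\{\mathbf Z_t^k\}$ are admissible in $\mathcal G_k$, then $\{\mathbf Z_t^H\}$ is admissible in $\mathcal G_H$.

### 2.2 Failure under Delayed Effects

**Example 1 (Delayed Penalty).** Fix a delay $d\ge1$. Let the $U_t$ be independent and uniform on $\{-1,1\}$, and visible only to the expert. Actions take values in $\{-1,0,1\}$. The observed binary states $B_t,D_t^1,\dots,D_t^d$ all start at $1$, and

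$$X_t=U_t,\qquad D^1_{t+1}=\mathbb 1[X_t=U_t],\qquad D^{i+1}_{t+1}=D^i_t\ \ (i<d),\qquad B_{t+1}=B_t\,|X_t|\,D^d_t.$$

The reward is the final value of $B$, so $Y=B_H$ and $Y_k=B_{k+1}$. Playing $0$ is punished at once, while playing the wrong sign is punished $d$ steps later. ∎

**Proposition 1 (The Claim is false).** *Let $k\ge1$, $H\ge k+2$ and $d=k+1$. Example 1 satisfies every hypothesis of the Claim, but $\mathcal G_H$ has no admissible family. The expert has reward $1$, and every imitator has expected reward at most $2^{-(H-k-1)}$.*

*Proof.* The mechanisms are time-invariant and every edge spans one timestep. The only nontrivial C-components are the pairs $X_t\leftrightarrow D^1_{t+1}$, which have no outside parents. Hence Assumption 1 holds.

In the proxy, the chain

$$X_t\leftrightarrow D^1_{t+1}\to D^2_{t+2}\to\cdots$$

ends before reaching $B$, which it would enter at timestep $t+k+2>k+1$. Its $D$-nodes are therefore not ancestors of $Y_k$, and $\mathcal G_k^Y$ has no bidirected edges. Every action lies in $\mathcal G_k^Y$ through $X_t\to B_{t+1}$ and passes test (1) vacuously. So the algorithm returns sets, and they are contained in $\mathrm{An}(Y_k)$. In the proxy's cut graph at $t$, the displayed chain is the whole connected component of $X_t$. It does not contain $Y_k$, so the proxy sets are admissible.

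In $\mathcal G_H$, whatever sets are chosen, $X_0$ remains an ancestor of $Y$ through $B_1$. Moreover, $\underline{\mathcal G}'_0$ contains the path

$$X_0\leftrightarrow D^1_1\to\cdots\to D^{k+1}_{k+1}\to B_{k+2}\to\cdots\to B_H=Y.$$

It has no colliders, and its interior nodes all come after $X_0$. No $\mathbf Z_0$ can block it.

Finally, $Y=1$ requires $X_t=U_t$ for all $0\le t\le H-k-2$. An imitator achieves each equality with conditional probability at most $1/2$ given the past. Under the expert, all states remain equal to $1$. ∎

Since no admissible family exists, no other reading of the transfer step can rescue the Claim. Nor is it enough to assume that the full problem is imitable.

**Example 2 (Observed Signal).** Take $d=1$ in Example 1, and make $U_t$ an observed node preceding $X_t$. There are no bidirected edges, Assumption 1 holds for every $k\ge1$, and the family $\mathbf Z_t=\{U_t\}$ is admissible.

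In the proxy, for $t<k$, the node $U_t$ has a directed path to $Y_k$ that avoids the actions. So $U_t\notin\mathbf O^X$, and hence $U_t\in\mathbf Z^k_t$, which blocks every backdoor path from $X_t$. The only neighbor of $U_k$ is $X_k$, so $X_k$ has no backdoor path to $Y_k$. The proxy sets are thus admissible.

However, FindOX adds $U_k$ to $\mathbf O^X$, so $U_k\notin\mathbf Z_k^H$. For $H\ge k+2$, the path $X_k\leftarrow U_k\to D^1_{k+1}\to B_{k+2}\to\cdots\to Y$ is open, and $X_k$ is an ancestor of $Y$. This single model refutes the Claim at every window size. ∎

## 3 Correct Windowed Adjustment

Step 3 of TLB's proof asserts that $Y_k$ attaches to the proxy window through the same nodes by which the future attaches to $\mathrm{Win}_t$ in $\mathcal G'_t$. Step 4 then uses this correspondence edge by edge. It does not follow from Assumption 1: in Example 1, the edge $X_t\leftrightarrow D^1_{t+1}$ has no counterpart $X_k\leftrightarrow Y_k$. We state the part we need as a hypothesis.

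**Assumption 2 (Interface Coverage).** The proxy contains $X_k\to Y_k$. For $k\le t<H$, whenever an edge of $(\mathcal G_H)'_t$ joins $V\in\mathrm{Win}_t$ to an ancestor $F\succ X_t$ of $Y$:

1. if the edge is $V\to F$, then $\bar V\to Y_k$ or $\bar V\in\mathbf Z_k^k$;
2. if the edge is $V\leftrightarrow F$, then $\bar V\leftrightarrow Y_k$.

The edge $X_k\to Y_k$ is automatic when each timestep ends with its action, since the algorithm requires $X_k\in\mathrm{An}(Y_k)$. The other conditions are a relaxation of one direction of TLB's correspondence.

For instance, take $S_t\to X_t$ and $S_t\to S_{t+1}\leftarrow X_t$ with $Y=S_H$, and add childless sensors $X_t\leftrightarrow W_t\leftrightarrow S_{t+1}$. The algorithm selects all states and earlier actions in the window, and both assumptions hold for every $k\ge1$.

**Theorem 1 (Corrected Windowed Adjustment).** *Under Assumptions 1 and 2, if the algorithm's sets $\{\mathbf Z_t^k\}$ are admissible in $\mathcal G_k$, then $\{\mathbf Z_t^H\}$ is admissible in $\mathcal G_H$.*

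Without Assumption 2 the proxy may select the wrong variables, but the window is still wide enough.

**Theorem 2 (Sufficiency of the Window).** *Under bounded influence alone, if $\mathcal G_H$ has an admissible family, then it has one with $\mathbf Z_t\subseteq\mathrm{Win}_t$ for every $t$.*

## 4 Conclusion

Bounded confounding limits how far back an imitator needs to look. It does not limit how far ahead one must look to decide which variables matter. A proxy of horizon $k+1$ can therefore mislead, and it is reliable when its reward covers the connections between the window and the future.

## A Related Work

**Causal imitation learning.** The $\pi$-backdoor criterion is due to Zhang et al. (2020). Its sequential form, FindOX and the boundary construction are due to Kumor et al. (2021). The windowed algorithm, the time shift, and the idea that $Y_k$ stands in for the future are TLB's.

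TLB's argument is the only one for the Claim that we know of. It follows paths outward from $X_t$, tracks their repeated excursions below the window, and invokes Lemma 3.2 of Kumor et al. Our proof of Theorem 1 starts from $Y$ and needs neither the excursions nor that lemma.

**Separation in mixed graphs.** Lemma 1 below adapts the familiar argument that a C-component and its parents shield a node from its predecessors (Tian and Pearl, 2002; Richardson, 2003). The proof of Theorem 2 also uses the restriction of a separator to ancestors (Tian et al., 1998) and Richardson's augmentation criterion. Example 1 is the classical bow pattern (Pearl, 2009) followed by a delay.

**Causal inference over long horizons.** Jahn et al. (2025) exhibit periodic graphs of lag one in which non-identifiability appears only at distances proportional to the number of variables per timestep. Proposition 1 shows a similar effect for imitation. Andersen and Zhao (2025) give graphical conditions for choosing states in off-policy learning. Their nested-states condition resembles what Assumption 2 asks of edges into future actions.

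## B Proofs

**Setup and notation.** Starting from a non-collider on an open path, one can follow directed edges along the path until reaching a collider or an endpoint. Hence

$$\text{every node of a path open given }\mathbf Z\text{ is an ancestor of }\mathbf Z\text{ or of an endpoint.}\tag{2}$$

We write $A\leftarrow\!\!\ast\,B$ for an edge that is either $A\leftarrow B$ or $A\leftrightarrow B$. Directed paths may have length zero.

**Lemma 1 (Last Exit).** *Assume bounded influence, and let $\mathbf Z_j\subseteq\mathrm{Win}_j$ for all $j$. If $\mathbf Z_t$ does not separate $X_t$ from $Y$ in $\underline{\mathcal G}'_t$, then that graph contains a chain*

$$V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_{m-1}\leftarrow\!\!\ast\,V_m,\qquad m\ge1,$$

*such that:*

- *(a) $V_0\succ X_t$ is an ancestor of $Y$;*
- *(b) $V_1,\dots,V_m\in\mathrm{Win}_t$ and $V_m\notin\mathbf Z_t$;*
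- *(c) each $V_i$ with $i\ge1$ at which the chain has an arrowhead has a directed path inside $\mathrm{Win}_t$ to $\mathbf Z_t\cup\{X_t\}$.*

*Proof.* Read an open path from $Y$ to $X_t$. Let $V_0$ be its last node with $V_0\succ X_t$, and continue to the first subsequent node $V_m$ that is a non-collider or is $X_t$. Then $V_m\notin\mathbf Z_t$. Since $V_1\prec V_0$, the first edge has an arrowhead at $V_0$, so the segment has the displayed form. Part (a) follows from (2).

If $V_0$ is an action $X_j$, then $m=1$ and $V_1\in\mathbf Z_j\subseteq\mathrm{Win}_j$. Otherwise $V_1,\dots,V_m\in\mathrm{pa}^+(V_0)$. Either way their timesteps are at least $t-k$, which gives (b).

For (c), colliders are ancestors of $\mathbf Z_t$. If $V_m\ne X_t$ receives an arrowhead, the path continues from it along directed edges to a collider or to $X_t$. All these directed paths run forward in time, so they stay in $\mathrm{Win}_t$. ∎

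### B.1 Proof of Theorem 1

**Step 1: What the algorithm selects.** Let $\mathbf K$ be the C-component of $Y_k$ in $\mathcal G_k^Y$. We show that

$$X_k\notin\mathbf K,\qquad \{V\in\mathrm{Pa}(\mathbf K):V\prec X_k\}\subseteq\mathbf Z_k^k.\tag{3}$$

Suppose FindOX adds a node of $\mathbf K$, and let $V$ be the first. Its test (1) has $\mathbf N=\mathbf K\setminus\{V\}$. Follow a bidirected path from $V$ toward $Y_k$, and stop at the first node of $\mathbf N$ that does not precede $X_i$. All interior nodes are conditioned colliders, so the test fails. Thus $\mathbf K\cap\mathbf O^X=\varnothing$, and in particular $X_k\notin\mathbf K$.

The edge $X_k\to Y_k$ gives $X_k\in\mathrm{BA}$ and $\mathrm{Pa}(\mathbf K)\setminus\mathbf O^X\subseteq\mathrm{MB}$. A node of $\mathrm{Pa}(\mathbf K)\cap\mathbf O^X$ has a child outside $\mathbf O^X$, so it is an action and lies in $\mathrm{BA}$. This proves (3).

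**Step 2: Timesteps $t\ge k$.** Suppose $\mathbf Z_t^H$ does not separate $X_t$ from $Y$ in the cut graph. Take the chain of Lemma 1 and apply Assumption 2 to its first edge.

If that edge is directed, then $m=1$, and $V_1\neq X_t$ because the edges out of $X_t$ are cut. Assumption 2 and (3) give $\bar V_1\in\mathbf Z_k^k$, contradicting (b).

If it is bidirected, the proxy contains the shifted chain with $Y_k$ in place of $V_0$. By (c) and time-homogeneity, its nodes with arrowheads are ancestors of $Y_k$, so they lie in $\mathbf K$. Hence $\bar V_m\in\mathrm{Pa}(\mathbf K)$. Also $V_m\ne X_t$, since otherwise the last edge would be bidirected and $X_k$ would lie in $\mathbf K$. Now (3) gives $\bar V_m\in\mathbf Z_k^k$, again contradicting (b).

**Boundary timesteps ($t<k$).** The full and proxy manipulated graphs at $t$ agree on the nodes $\preceq X_k$. Suppose both conditions of Definition 1 fail in $\mathcal G_H$. Then there is a directed path from $X_t$ to $Y$ in $\mathcal G'_t$, and an open path from $X_t$ to $Y$ in $\underline{\mathcal G}'_t$.

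On either path, let $F$ be the first node with $F\succ X_k$, and let $V$ be the node just before it. Then $F$ is an ancestor of $Y$, by (2) in the case of the open path. Edges into nodes after $X_k$ are the same in $\mathcal G'_t$ and $\mathcal G'_k$, so Assumption 2 applies at timestep $k$. It lets us replace the part beyond $V$ by one of

$$V\leftrightarrow Y_k,\qquad V\to Y_k,\qquad V\to X_k\to Y_k\quad(\text{when }V\in\mathbf Z_k^k),$$

without changing the edge mark at $V$.

No node is repeated: if $X_k$ were interior to the retained part, it would be a collider outside $\mathrm{An}(\mathbf Z_t^H)$, which neither path allows. The directed path stays directed. The open path stays open, because $X_k\notin\mathbf Z_t^k$ and directed paths into $\mathbf Z_t^k$ lie before $X_t$. Both conditions therefore fail in the proxy, contrary to hypothesis. ∎

### B.2 Proof of Theorem 2

We use the augmentation criterion (Richardson, 2003). In an acyclic directed mixed graph, restrict to $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$. Join two nodes by an undirected edge whenever they are connected by a path whose interior nodes, if any, are all colliders. Then $\mathbf Z$ separates $X$ from $Y$ in the mixed graph if and only if it meets every path between them in this undirected graph.

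**Step 1: Pruning.** Let $\{\mathbf Z_t\}$ be admissible. For $t=H-1,\dots,0$ in turn, let $\mathbf A_t=\mathrm{An}(Y)$ in $\mathcal G'_t$ and replace $\mathbf Z_t$ by $\mathbf Z_t\cap\mathbf A_t$.

This preserves admissibility. If $X_t\in\mathbf A_t$, a path between $X_t$ and $Y$ that is open given $\mathbf Z_t\cap\mathbf A_t$ lies in $\mathbf A_t$ by (2), so it was already open given $\mathbf Z_t$. If $X_t\notin\mathbf A_t$, the second condition of Definition 1 still holds. The graphs for earlier actions only lose edges.

Let $\mathbf R=\mathbf A_{-1}$ be the ancestors of $Y$ when every action $X_t$ has parents $\mathbf Z_t$. After pruning, $\mathbf A_t$ is closed under parents in $\mathcal G'_{t-1}$, so $\mathbf A_{t-1}\subseteq\mathbf A_t$. Consequently

$$\mathbf R\subseteq\mathbf A_s\ \text{ for all }s,\qquad \mathrm{Pa}(\mathbf R\setminus\mathbf X)\subseteq\mathbf R,\qquad X_s\in\mathbf R\ \Rightarrow\ \mathbf Z_s\subseteq\mathbf R.\tag{4}$$

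**Step 2: The windowed family.** Define

$$\mathbf Z_t^*=(\mathbf R\cap\mathrm{Win}_t)\setminus\{X_t\}.$$

The set $\mathbf R$ is still closed under parents when the actions use these sets. So in the new manipulated graph at $t$, every ancestor $V\succeq X_t$ of $Y$ lies in $\mathbf R$. If the new family fails at $t$, then $X_t\in\mathbf R$, and Lemma 1 supplies a chain with $V_0\in\mathbf R$.

By (b), either $V_m\notin\mathbf R$, or $V_m=X_t$ and the last edge is bidirected. This rules out $V_0$ being an action, since all edges into a future action are directed edges from $\mathbf R$. It also shows that there is a least $i\ge1$ with $V_i\notin\mathbf R\setminus\mathbf X$. The edge between $V_{i-1}$ and $V_i$ is bidirected, since otherwise $i=m$ and (4) would put $V_m$ in $\mathbf R$.

By (c), $V_i$ has a directed path to $\mathbf R$ inside $\mathrm{Win}_t$. By (4) and the choice of $i$, the first node of $\mathbf R$ on it is an action $X_s$ with $s\le t$.

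**Step 3: A contradiction for the pruned family.** The cut graph at $s$ for the family $\{\mathbf Z_j\}$ contains the walk

$$X_s\leftarrow\cdots\leftarrow V_i\leftrightarrow V_{i-1}\leftrightarrow\cdots\leftrightarrow V_0\to\cdots\to Y.$$

The bidirected edges survive because $V_i\preceq X_s$ and $V_0,\dots,V_{i-1}$ are not actions. The last part exists because $V_0\in\mathbf A_s$ and $V_0\succ X_s$.

Every node of the walk lies in $\mathbf A_s$, so it is an ancestor of $X_s$ or $Y$ in the cut graph. Augmentation therefore joins $V_i$ directly to $V_0$. The resulting undirected walk avoids $\mathbf Z_s$. Its first part lies outside $\mathbf R\supseteq\mathbf Z_s$, apart from $X_s$ itself, and its last part comes after $X_s$.

Thus $\mathbf Z_s$ does not separate $X_s$ from $Y$, although $X_s\in\mathbf A_s$. This contradicts admissibility, so $\{\mathbf Z_t^*\}$ is admissible. ∎

## C Limitations

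**An added hypothesis.** Theorem 1 is weaker than the Claim. Proposition 1 shows that some further hypothesis is unavoidable, but we do not assert that Assumption 2 is the weakest possible.

**Computation.** Theorem 2 builds its windowed sets from an admissible family for the full graph. It bounds the imitator's memory but not the cost of finding the sets.

**Empirical results.** The counterexamples concern the general guarantee. They do not contradict TLB's experiments, and we have not checked Assumptions 1 and 2 for those environments.
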